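\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\def\F{\mathcal{F}}
\def\bz{\mathbf{z}}
\def\bx{\mathbf{x}}
\def\bH{\mathbf{H}}
\def\be{\boldsymbol{\varepsilon}}
\def\bze{\boldsymbol{\zeta}}

\title{Asynchronous Stochastic Optimization with Data-Dependent Timing:\\
Exact Asymptotic Performance for Strongly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an average of $n$ functions from noisy gradients,
where each function belongs to one node of a directed network with delays,
message losses, and asynchronous updates. The times at which nodes wake up may
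depend on the gradient noise drawn so far. Suppose that the objective is smooth
and $\mu$-strongly convex, that the noise has variance $\sigma^2$, that
consecutive wake-ups are at most $L$ slots apart, and that $\Phi$ is the
distribution function of the fraction of slots in which a node is awake. We give
a method whose mean squared error after $k$ slots is asymptotically at most
$\Lambda\sigma^2/(\mu^2nk)$, where $\Lambda$ is the harmonic mean of
$1+(L-1)\Phi(u)$ over $u\in[1/L,1]$. We prove that, as $n$ grows, no method has a
smaller constant, even if it is centralized and the dependence is arbitrarily
weak. The optimal rate for noise-independent timing is therefore unattainable in
general. In large networks the worst-case loss is exactly the factor
$(L-1)^2/(L\ln^2L)$, and for every $n$ it is $\min\{\sqrt n,L\}$ up to
logarithmic factors.
\end{abstract}

\section{Introduction}

Asynchronous methods are attractive because fast processors do not have to wait
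for slow ones. The speed of a processor, however, often depends on the data it
has been processing. Some samples take longer than others, and a device may be
throttled once its past work has used up a budget of energy or processor time.
The number of gradients that a node contributes is then correlated with the
errors in those gradients.

We examine the effect of this correlation on the problem
\begin{equation}\label{eq:problem}
\min_{\bz\in\R^d} f(\bz):=\frac1n\sum_{i=1}^n f_i(\bz),
\end{equation}
in which only node $i$ can obtain noisy gradients of $f_i$. The functions may be
very different, so a fast node cannot do the work of a slow one. A method has to
give every $f_i$ the same total weight, although it does not know in advance how
many gradients each node will produce.

Our starting point is the Robust Asynchronous Stochastic Gradient-Push (RASGP)
method of \citet{sop}. For a $\mu$-strongly convex $f$ with minimizer $\bz^*$ and
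noise variance $\sigma^2$ at each node, its guarantee reads
\begin{equation}\label{eq:rasgp}
\E\|\bz_i(k)-\bz^*\|^2\le \frac{L\sigma^2}{\mu^2nk}+\O_k(k^{-1.5}).
\end{equation}
Here $L$ (written $L_u$ in that paper) is the longest possible interval between
two wake-ups of a node. Topology, delays, and losses have all left the leading
term, and only asynchrony remains. The bound charges every node as if it were as
slow as possible. Our goal is to find the constant that should stand in place of
$L$.

\subsection{Literature review}

That a decentralized stochastic gradient method can eventually match a
centralized one was shown by \citet{chen} and \citet{morral}. \citet{sop}
extended this to directed graphs with delays, losses, and asynchrony. Much later
work concerns the time needed to reach this regime; see \citet{pu} and
\citet{kluger}. Unequal update rates bias gradient-push toward the fast nodes
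\citep{assran}. RASGP removes this bias by letting a node that wakes up use the
sum of the step-sizes it missed. That rule is the seed of our construction.

A second line of work determines optimal time complexities under asynchrony. For
heterogeneous functions, \citet{tr23,tr24} showed that the statistical term is
governed by the \emph{mean} time per gradient over the nodes, rather than the
maximum. \citet{tyurin24} allows speeds to vary arbitrarily in time; see also
\citet{maranjyan}. These optimal methods let each node average whatever gradients
it has managed to compute. They are analyzed for timing that is independent of
the noise, a condition stated explicitly in Assumption~3 of \citet{tr24}.
Schedulers that see past gradients have been studied for a single shared
objective \citep{alistarh}, where there is no need to balance the nodes.

It is well known that a sample mean is biased when its sample size depends on the
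data. This arises in parallel simulation \citep{glynn} and in bandit experiments
\citep{nie,shin}. A standard remedy is to fix the weight of each observation
before seeing it \citep{deshpande,hadad}. \citet{khamaru} and \citet{lin} prove
lower bounds for linear regression with adaptively chosen covariates. Efficiency
bounds that allow feedback from past errors to future covariates appear in the
panel data literature \citep{chamberlain,bonhomme}. We are not aware of earlier
work that determines the optimal error in \eqref{eq:problem}, given the speeds of
the nodes, when timing depends on the noise.

\subsection{Our Contribution}

Call a schedule of wake-ups \emph{causal} if it may depend on past noise but not
on future noise. Let $N_i$ be the number of wake-ups of node $i$ in $k$ slots, and
let $\Phi$ be the distribution function of $N_i/k$ for a uniformly chosen node.
When timing is independent of the noise, the best constant in \eqref{eq:rasgp} is
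the mean time per gradient,
\[
h(\Phi):=\int u^{-1}\,d\Phi(u).
\]
Our main result is that for causal schedules in large networks it is
\begin{equation}\label{eq:Lambda}
\Lambda(\Phi):=\left(\frac{L}{L-1}\int_{1/L}^1\frac{du}{1+(L-1)\Phi(u)}\right)^{-1}.
\end{equation}
Theorem~\ref{thm:upper} gives a decentralized method which, for every $n$,
satisfies
\[
\E\|\hat\bz-\bz^*\|^2\le\frac{\Lambda(\Phi)\,\sigma^2}{\mu^2nk}+\O_k(k^{-8/7}).
\]
Theorem~\ref{thm:lower} shows that no algorithm has a smaller constant as
$n\to\infty$. The schedules in the lower bound are mild: nodes act independently,
each reacts only to its own accumulated noise, and the joint law of its timing
and noise is within a factor $1\pm n^{-1/6}$ of the independent law.

Formula \eqref{eq:Lambda} can be rewritten as
\begin{equation}\label{eq:odds}
\frac1{\Lambda(\Phi)}=\frac1L+\int_{1/L}^1\frac{1-\Phi(u)}{1-\Phi(u)+L\Phi(u)}\,du .
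\end{equation}
The effective speed of the network is thus the mean speed of a node after the odds
of being slower than any given level have been multiplied by $L$.

The two constants can be far apart. If speeds are uniform on $[1/L,1]$, then
$h\approx\ln L$, while $\Lambda\approx L/\ln L$. This is the worst case, and the
ratio there is
\[
c_L:=\frac{(L-1)^2}{L\ln^2L}.
\]
Theorem~\ref{thm:price} shows that $c_L$ is the exact price of data-dependent
timing in large networks, and that it is attained by one rule which needs no
knowledge of $\Phi$. A constant fraction of this price must be paid as soon as
$n\ge c_L^2$. For smaller $n$ the price is $\sqrt n$ up to a logarithm, so the
speedup from $n$ nodes drops from $n$ to about $\sqrt n$.

The argument rests on two ideas. The first is a family of weight rules that
contains the RASGP rule. Each member fixes its weights in advance and still makes
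them sum to one on every run. The second is an information inequality that turns
any martingale of the wake-up process into a hard causal schedule. One explicit
martingale makes the two bounds meet.

Our method asks for more than RASGP does. It needs a second-order condition at
the optimum, a known horizon $k$, and node labels, and it ends with one Newton
step. We make no attempt to optimize its transient.

\subsection{Organization of this paper}

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:weights} treats a
deterministic problem about a single node, namely how to distribute one unit of
weight over an unknown number of wake-ups. Section~\ref{sec:opt} builds the
optimization method on its solution, and Section~\ref{sec:lower} proves the
matching lower bound. Section~\ref{sec:price} compares causal and independent
timing, and Section~\ref{sec:conclusion} lists open problems.

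\subsection{Notations and definitions}\label{sec:notation}

Time is divided into slots $t=1,\dots,k$. We set $\tau_i(t)=1$ if node $i$ wakes
up in slot $t$ and $\tau_i(t)=0$ otherwise, so that
$N_i=\sum_{t\le k}\tau_i(t)$. Throughout, $L\ge2$ is an integer. Nodes have
distinct labels and know $k$, the current slot, and the constants in the
assumptions below.

A \emph{profile} is the distribution function $\Phi$ of a probability measure on
$[1/L,1]$. A schedule \emph{has profile $\Phi$} if
\[
\frac1n\sum_{i=1}^n\P(N_i\le uk)\le\Phi(u)\qquad\text{for all }u\in[1/L,1].
\]
A profile limits how many nodes are slow. It does not say which nodes these are,
or when they are slow. Every schedule has the profile that equals $1$ on
$[1/L,1]$, for which $\Lambda=L$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of
a matrix, and $\|Y\|_{(p)}:=(\E\|Y\|^p)^{1/p}$. The terms $\O_k(\cdot)$ and
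$o_k(\cdot)$ refer to $k\to\infty$. They may depend on $n$, $d$, and the constants
in the assumptions, but they are uniform over objectives, noise laws, and
schedules.

\section{Weighting gradients under unpredictable wake-ups}\label{sec:weights}

We begin with our assumption on the network.

\begin{assumption}\label{as:net}
On every run:
\begin{enumerate}
\item[(a)] Each node wakes up at least once in any $L$ consecutive slots.
\item[(b)] Whatever a node knows at the end of a slot can be relayed to all nodes
within the next $D$ slots.
\end{enumerate}
\end{assumption}

Part (b) holds, by flooding, on any strongly connected directed graph with bounded
delays and boundedly many consecutive losses per link. This is the setting of
\citet{sop}.

Suppose that all nodes query one common point and wish to estimate $\nabla f$
there. Letting each node take the plain mean of its gradients can fail badly. Take
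$L=2$, $k$ divisible by $4$, and scalar standard Gaussian noise. Let each node be
awake throughout the first $k/2$ slots, and let $B$ be the sum of its noise terms
in these slots. Afterwards it wakes up in every second slot if $B>0$, and in every
slot otherwise. Its sample mean has bias
\[
\E[\max\{B,0\}]\left(\frac4{3k}-\frac1k\right)=\frac1{6\sqrt{\pi k}} .
\]
All nodes have the same bias. The average of their means therefore has mean
squared error at least $1/(36\pi k)$, however large $n$ is.

We therefore look for weights with two properties. Each weight should be fixed
before the corresponding gradient is seen, so that the noise cancels across nodes.
The weights of a node should also sum to exactly one, so that $f_i$ is neither
overweighted nor underweighted. Subject to this, we want the sum of the squared
weights to be small.

\subsection{The weight rule}

Here is the idea in a simple case. Suppose time consists of $J$ stages, in each of
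which the node is either fast or slow. Prepare weights $q_1,\dots,q_J$ that sum to
one. Give the fast stages the weights $q_1,q_2,\dots$ in the order in which they
occur, and give the slow stages the weights $q_J,q_{J-1},\dots$. Whatever happens,
every weight is used exactly once. Moreover, $q_c$ falls on a slow stage precisely
when there are fewer than $c$ fast stages. The sum of squares thus depends only on
the overall speed of the node.

For general wake-up times, let $q$ be a bounded probability density on $[1/L,1]$,
and extend it by
\begin{equation}\label{eq:extend}
q(u):=q(u/L)/L,\qquad 1<u\le L .
\end{equation}
Algorithm~\ref{alg:weights} assigns weights in a window of $K$ slots. Its last
wake-up may fall up to $L-1$ slots after the window ends.

\begin{algorithm}[h]
\caption{Interval weights with density $q$}\label{alg:weights}
\begin{algorithmic}[1]
\STATE Number the slots from the start of the window. Set $t_0=0$ and $A_0=\{1\}$.
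\FOR{the $j$th wake-up, $j=1,2,\dots$, occurring in slot $t$}
\STATE $t_j\leftarrow\min\{t,K\}$;
\STATE $A_j\leftarrow\big[(K-t_j+j)/K,\ (K-t_j+Lj)/K\big]$;
\STATE $w_j\leftarrow\int_{A_j\setminus A_{j-1}}q(u)\,du$;
\STATE If $t_j=K$, set $N'\leftarrow j$ and stop.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:weights}
Under Assumption~\ref{as:net}(a), the weight $w_j$ depends only on
$t_1,\dots,t_j$ and is at most $(L-1)\sup q/K$. The weights sum to one. With
$x:=N'/K\in[1/L,1]$,
\begin{equation}\label{eq:cost}
K\sum_{j=1}^{N'}w_j^2\le(L-1)\int_x^{Lx}q^2
=\frac{L-1}{L}\int_{1/L}^1q(u)^2\big(1+(L-1)\mathbf 1\{x\le u\}\big)\,du .
\end{equation}
\end{lemma}

\begin{proof}
The gaps $\nu_j:=t_j-t_{j-1}$ lie in $\{1,\dots,L\}$ and sum to $K$, so
$x\in[1/L,1]$. From $A_{j-1}$ to $A_j$, the left endpoint moves left by
$(\nu_j-1)/K$ and the right endpoint moves right by $(L-\nu_j)/K$. Hence the
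intervals are nested, and $A_j\setminus A_{j-1}$ has length $(L-1)/K$ whatever the
gap is. This gives the bound on $w_j$. The last interval is $[x,Lx]$. By
\eqref{eq:extend},
\[
\int_1^{Lx}q=\int_{1/L}^xq,\qquad\int_1^{Lx}q^2=\frac1L\int_{1/L}^xq^2 .
\]
The first identity gives $\sum_jw_j=1$, and the second gives the equality in
\eqref{eq:cost}. Finally, by Cauchy--Schwarz,
$w_j^2\le\frac{L-1}K\int_{A_j\setminus A_{j-1}}q^2$, and we sum over $j$.
\end{proof}

\subsection{Choosing the density}

If $x$ has distribution function $\Phi$, the mean of the right-hand side of
\eqref{eq:cost} is
\[
\mathcal C(q,\Phi):=\frac{L-1}{L}\int_{1/L}^1q(u)^2\big(1+(L-1)\Phi(u)\big)\,du .
\]
The uniform density gives $w_j=\nu_j/K$. Each gradient is then weighted by the
time slept before it, as in RASGP. We will use instead
\[
q_\Phi(u):=\frac{L\,\Lambda(\Phi)}{(L-1)\big(1+(L-1)\Phi(u)\big)}
\qquad\text{and}\qquad q^*(u):=\frac1{u\ln L}.
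\]
Both are nonincreasing probability densities on $[1/L,1]$, bounded by $2L$.

\begin{lemma}\label{lem:density}
For every profile, $\min_q\mathcal C(q,\Phi)=\mathcal C(q_\Phi,\Phi)=\Lambda(\Phi)$.
With $q=q^*$, we have $\sum_jw_j^2\le c_L/N'$ on every run. Moreover,
\[
h(\Phi)\le\Lambda(\Phi)\le\min\{L,\ c_L\,h(\Phi)\}.
\]
\end{lemma}

\begin{proof}
Cauchy--Schwarz gives $1=(\int_{1/L}^1q)^2\le\mathcal C(q,\Phi)/\Lambda(\Phi)$,
with equality for $q_\Phi$. The extension of $q^*$ is again $1/(u\ln L)$, so the
middle expression in \eqref{eq:cost} equals $c_L/x$. This proves the second claim
and shows that $\Lambda(\Phi)\le\mathcal C(q^*,\Phi)=c_Lh(\Phi)$. For any $q$, the
identity $\int_x^{Lx}q=1$ implies $(L-1)\int_x^{Lx}q^2\ge1/x$, so
$\mathcal C(q,\Phi)\ge h(\Phi)$. Finally, $\Lambda(\Phi)\le L$ because $\Phi\le1$.
\end{proof}

The density $q^*$ resembles the logarithmic trading rule of \citet{elyaniv}, which
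also spends a fixed budget against an unknown future.

\section{Optimization under causal schedules}\label{sec:opt}

We return to problem \eqref{eq:problem}. When node $i$ wakes up in slot $t$, it
chooses a point $\bz$ and obtains $\nabla f_i(\bz)+\be_i(t)$. Let $\F_t$ be the
$\sigma$-field generated by everything that happened before slot $t$, including
all earlier noise, together with the wake-up indicators and query points of slot
$t$.

\begin{assumption}\label{as:noise}
The vectors $\be_i(t)$ are independent, and their laws depend only on $i$. They
satisfy $\E\be_i(t)=\mathbf 0$, $\|\be_i(t)\|_{(2)}\le\sigma$, and
$\|\be_i(t)\|_{(4)}\le b$. The schedule is causal: $(\be_1(t),\dots,\be_n(t))$ is
independent of $\F_t$.
\end{assumption}

A wake-up should be thought of as the start of a gradient computation. The time
until the next wake-up may depend on the sample being processed.

\begin{assumption}\label{as:obj}
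The functions $f_i$ are differentiable. Their average $f$ is $\mu$-strongly convex
with a $\beta$-Lipschitz gradient, and $\|\bz^*\|\le R$. There is a symmetric
matrix $\bH\succeq\mu\mathbf I$ such that
$\|\nabla f(\bz)-\bH(\bz-\bz^*)\|\le\beta'\|\bz-\bz^*\|^2$ for all $\bz$.
\end{assumption}

The last condition holds if $f$ has a Lipschitz Hessian near $\bz^*$. The matrix
$\bH$ is not known to the nodes.

Algorithm~\ref{alg:opt} follows the classical one-step scheme
\citep[Section~5.7]{vdv}. It finds a rough solution in $o(k)$ slots and spends
nearly all the remaining time estimating the gradient there. The first part is
organized in \emph{frames} of $L+D$ slots. In a frame, every node queries a common
point at its first wake-up, and the results are relayed so that all nodes learn
their average.

\begin{algorithm}[h]
\caption{One-step method with interval weights}\label{alg:opt}
\begin{algorithmic}[1]
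\STATE Set $m=\lceil k^{6/7}\rceil$, $K=k-((d+1)m+1)(L+D)$,
$r_0=\lceil2\beta^2/\mu^2\rceil$, and $\bx_0=\mathbf 0$.
\STATE For $r=0,\dots,m-1$, use one frame to get an averaged gradient
$\mathbf g_r$ at $\bx_r$, and set
$\bx_{r+1}=\bx_r-2\mathbf g_r/(\mu(r+r_0))$. Put $\tilde\bz=\bx_m$.
\STATE For each coordinate vector $\mathbf e_l$, average $m$ frames at
$\tilde\bz+m^{-1/4}\mathbf e_l$ and multiply by $m^{1/4}$. Use the result as
column $l$ of a matrix $\tilde\bH$.
\STATE Let $\hat\bH$ be the Frobenius projection of $\tilde\bH$ onto the symmetric
matrices $\succeq\mu\mathbf I$.
\STATE In the next window of $K$ slots, node $i$ queries $\tilde\bz$ at every
wake-up. It forms the sum $\mathbf s_i$ of its gradients, weighted by
Algorithm~\ref{alg:weights}.
\STATE In the last $L+D$ slots, the nodes complete and exchange these sums. They
compute $\mathbf s=\frac1n\sum_i\mathbf s_i$.
\STATE Every node outputs $\hat\bz=\tilde\bz-\hat\bH^{-1}\mathbf s$.
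\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:net}--\ref{as:obj} hold.
\begin{enumerate}
\item[(a)] If the schedule has profile $\Phi$, then Algorithm~\ref{alg:opt} with
$q=q_\Phi$ satisfies
\[
\E\|\hat\bz-\bz^*\|^2\le\frac{\Lambda(\Phi)\,\sigma^2}{\mu^2nk}+\O_k(k^{-8/7}).
\]
\item[(b)] For every schedule, Algorithm~\ref{alg:opt} with $q=q^*$ satisfies
\[
\E\|\hat\bz-\bz^*\|^2\le c_L\,\frac{\sigma^2}{\mu^2n^2}\sum_{i=1}^n\E\frac1{N_i}
+\O_k(k^{-8/7}).
\]
\end{enumerate}
\end{theorem}

The proof uses the following moment inequality. If
$\E[\mathbf v\,|\,\mathbf y]=\mathbf 0$, then
\begin{equation}\label{eq:four}
\|\mathbf y+\mathbf v\|_{(4)}^2\le\|\mathbf y\|_{(4)}^2+4\|\mathbf v\|_{(4)}^2 .
\end{equation}
To see this, take expectations in
$\|\mathbf y+\mathbf v\|^4\le\|\mathbf y\|^4+4\|\mathbf y\|^2\mathbf y^\top\mathbf v
+8\|\mathbf y\|^2\|\mathbf v\|^2+3\|\mathbf v\|^4$
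and apply Cauchy--Schwarz. The next lemma reduces the problem to estimating one
gradient.

\begin{lemma}\label{lem:newton}
Suppose that the last line of Algorithm~\ref{alg:opt} is applied to an arbitrary
random vector $\mathbf s=\nabla f(\tilde\bz)+\bze$. Then
\[
\|\hat\bz-\bz^*\|_{(2)}\le\|\bze\|_{(2)}/\mu+\O_k(k^{-9/14}).
\]
\end{lemma}

\begin{proof}
The event that slot $t$ is the first wake-up of node $i$ in a given frame belongs
to $\F_t$. Hence, given the past, the noise in the average of a frame has mean
zero and fourth moment at most $b^4$. For $0\le\gamma\le\mu/\beta^2$, strong
convexity and smoothness give
$\|\bx-\gamma\nabla f(\bx)-\bz^*\|^2\le(1-\gamma\mu)\|\bx-\bz^*\|^2$. By
\eqref{eq:four}, the numbers $a_r:=\|\bx_r-\bz^*\|_{(4)}^2$ satisfy
\[
a_{r+1}\le\Big(1-\frac2{r+r_0}\Big)a_r+\frac{16b^2}{\mu^2(r+r_0)^2}.
\]
Induction gives $a_r\le\max\{r_0R^2,16b^2/\mu^2\}/(r+r_0)$. Thus
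$\mathbf v:=\tilde\bz-\bz^*$ has $\|\mathbf v\|_{(4)}=\O_k(m^{-1/2})$.

By Assumption~\ref{as:obj},
\[
\|\nabla f(\tilde\bz+m^{-1/4}\mathbf e_l)-m^{-1/4}\bH\mathbf e_l\|
\le\beta\|\mathbf v\|+\beta'm^{-1/2}.
\]
By \eqref{eq:four}, the noise averaged over $m$ frames has $\|\cdot\|_{(4)}$-norm
at most $2b/\sqrt m$. Hence $\|\tilde\bH-\bH\|_{(4)}=\O_k(m^{-1/4})$. The same
holds for $\hat\bH$, since we project onto a convex set that contains $\bH$.
Finally,
\[
\hat\bz-\bz^*=\hat\bH^{-1}\Big((\hat\bH-\bH)\mathbf v
-\big(\nabla f(\tilde\bz)-\bH\mathbf v\big)-\bze\Big).
\]
The operator norm of $\hat\bH^{-1}$ is at most $1/\mu$. The first two terms in the
parentheses have $\|\cdot\|_{(2)}$-norms $\O_k(m^{-3/4})$ and $\O_k(m^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $w_i(t)$ be the weight that node $i$ uses in slot $t$, or zero if it uses
none. The weights of each node sum to one, so
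$\bze=\frac1n\sum_{i,t}w_i(t)\be_i(t)$. Each $w_i(t)$ is $\F_t$-measurable, so the
terms of this sum are orthogonal and
\begin{equation}\label{eq:variance}
\E\|\bze\|^2\le\frac{\sigma^2}{n^2}\sum_{i=1}^n\E\sum_tw_i(t)^2 .
\end{equation}
Let $N_i'$ be the count $N'$ of node $i$ in Algorithm~\ref{alg:weights}. We have
$N_i-(k-K)\le N_i'\le N_i$, and therefore
\begin{equation}\label{eq:counts}
|N_i'/K-N_i/k|\le\delta_k:=(k-K)/K=\O_k(k^{-1/7}).
\end{equation}
In case (a), this gives $\frac1n\sum_i\P(N_i'\le uK)\le\Phi(u+\delta_k)$. Also,
$\int(\Phi(u+\delta_k)-\Phi(u))\,du\le\delta_k$. By Lemmas~\ref{lem:weights} and
\ref{lem:density}, the right-hand side of \eqref{eq:variance} is at most
$\sigma^2(\Lambda(\Phi)+\O_k(\delta_k))/(nK)$. In case (b), it is at most
$c_L\sigma^2n^{-2}\sum_i\E[1/N_i']$, and $1/N_i'=1/N_i+\O_k(k^{-8/7})$. In both
cases we finish by squaring the bound of Lemma~\ref{lem:newton}. The cross term is
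$\O_k(k^{-1/2-9/14})=\O_k(k^{-8/7})$.
\end{proof}

\subsection{Unknown profiles}

Part (a) uses $\Phi$. Prior knowledge of it is unnecessary when the empirical
distribution function $\hat\Phi$ of $N_1/k,\dots,N_n/k$ concentrates.

\begin{proposition}\label{prop:unknown}
For every $\gamma>0$ there is a variant of Algorithm~\ref{alg:opt}, which uses no
profile, with the following property. Under
Assumptions~\ref{as:net}--\ref{as:obj}, for every profile $\Phi$,
\[
\E\|\hat\bz-\bz^*\|^2\le\big(\Lambda(\Phi)+\gamma+C\Delta^{1/4}\big)
\frac{\sigma^2}{\mu^2nk}+o_k(1/k),
\qquad\Delta:=\E\int_{1/L}^1|\hat\Phi-\Phi| ,
\]
where $C$ depends only on $\gamma$, $L$, and $b/\sigma$.
\end{proposition}

If the counts $N_i$ are independent and $\Phi=\E\hat\Phi$ on $[1/L,1]$, then
$\Delta\le n^{-1/2}$.

\begin{proof}
Split $[1/L,1]$ into $J$ equal cells. Each node keeps $J$ weighted sums, one for
the uniform density on each cell, and relays them together with $N_i'$. For cell
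$c$, the network average is $\nabla f(\tilde\bz)+\bze_c$. All weights are at most
$JL/K$, so repeated use of \eqref{eq:four} gives
$\|\bze_c\|_{(4)}\le2JLb\sqrt{k/n}/K$.

Let $\Phi'$ be the empirical distribution function of the numbers $N_i'/K$. By
\eqref{eq:counts}, $\Delta':=\E\int_{1/L}^1|\Phi'-\Phi|\le\Delta+\delta_k$. The
nodes combine the $J$ averages with coefficients $\hat a_c$, where $\hat a_c$ is
the integral of $q_{\Phi'}$ over cell $c$. These sum to one, so
$\bze=\sum_c\hat a_c\bze_c$.

Let $a_c$ be the integral of $q_\Phi$ over cell $c$. The weights are linear in the
density, so $\sum_ca_c\bze_c$ is the error for the fixed density $\bar q$ obtained
by averaging $q_\Phi$ over each cell. Since $q_\Phi$ is monotone and at most $2L$,
we have $\int_{1/L}^1|\bar q-q_\Phi|\le2L/J$. Below, $C_1$ and $C_2$ depend only
on $L$. By \eqref{eq:cost} and \eqref{eq:variance},
\[
\E\Big\|\sum_ca_c\bze_c\Big\|^2\le
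\frac{\sigma^2}{nK}\Big(\Lambda(\Phi)+C_1(1/J+\Delta')\Big).
\]
The formula for $q_\Phi$ shows that
$|\hat a_c-a_c|\le C_2\int_{1/L}^1|\Phi'-\Phi|$. This integral is at most one, so
$\|\hat a_c-a_c\|_{(4)}\le C_2\Delta'^{1/4}$. By H\"older's inequality,
\[
\Big\|\sum_c(\hat a_c-a_c)\bze_c\Big\|_{(2)}\le
2C_2J^2Lb\,\Delta'^{1/4}\sqrt{k/n}/K .
\]
Take $J=\lceil C_1/\gamma\rceil$, add the two parts, and apply
Lemma~\ref{lem:newton}.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

The lower bound holds already for the simplest objectives. Throughout this
section,
\begin{equation}\label{eq:quadratic}
d=1,\qquad f_i(z)=\tfrac12(z-\theta_i)^2,\qquad z^*=\frac1n\sum_i\theta_i,
\end{equation}
and the noise is standard Gaussian. Thus $\mu=\sigma=1$; other values follow by
scaling. Whatever point is queried, a wake-up reveals exactly
$y_i(t)=\theta_i+\xi_i(t)$, where $\xi_i(t):=-\varepsilon_i(t)$. Let $O_i$ denote
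the wake-up times and observations of node $i$. An \emph{estimator} is any
function of $O_1,\dots,O_n$ and independent random bits. This covers all
algorithms, even with instantaneous communication.

\begin{theorem}\label{thm:lower}
There is a constant $C$, depending only on $L$, such that for every profile
$\Phi$ and every $n\ge2$,
\[
\liminf_{k\to\infty}\ \inf_{\hat z}\ \sup\ nk\,\E(\hat z-z^*)^2
\ \ge\ \Lambda(\Phi)-Cn^{-1/6}.
\]
The infimum is over estimators. The supremum is over problems
\eqref{eq:quadratic} with $|z^*|\le1$ and causal schedules that have profile
$\Phi$ and satisfy Assumption~\ref{as:net}(a).
\end{theorem}

\subsection{An information inequality for causal schedules}

A \emph{pattern} is a sequence $\tau\in\{0,1\}^k$ that satisfies
Assumption~\ref{as:net}(a). Write $N(t):=\sum_{u\le t}\tau(u)$.

\begin{lemma}\label{lem:info}
Let $Q$ be a law on patterns. Let $M(0)=1,M(1),\dots,M(k)$ be a $Q$-martingale for
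the filtration generated by $\tau$. Suppose that
$1+\sum_t|M(t)-M(t-1)|\le T$, and that $M(u)=0$ for all $u\ge t$ whenever
$N(t)>N^*$. Put
\[
I:=\E_Q\sum_{t=1}^k\tau(t)M(t)^2,
\]
and fix $0<\eta<1$ and $0<\rho\le N^*$. Then there are causal schedules indexed by
a scalar $\alpha$, and a prior on $\alpha$, with the following properties.
\begin{enumerate}
\item[(a)] Under each schedule the nodes are independent and every pattern has law
$Q$. The joint law of a node's pattern and noise has a density in
$[1-\eta,1+\eta]$ with respect to the product of its two marginals.
\item[(b)] If the $\theta_i$ are drawn from $\mathcal N(0,1/\rho)$, independently
of each other and of everything else, then every estimator satisfies
\begin{equation}\label{eq:info}
\E(\hat z-z^*)^2\ge
\frac{(1-\eta)^3}{n\big(\sqrt I+T\sqrt\rho\big)^2+\pi^2\eta^{-3}T^2N^*}.
\end{equation}
\end{enumerate}
\end{lemma}

For $M\equiv1$, the quantity $I$ is the expected sample size, as in the sequential
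Cram\'er--Rao bound. A martingale that grows when the node is slow can make $I$
much smaller. The proof adapts the van Trees argument \citep{gill}. We build
schedules in which a change of $\alpha$ imitates a shift of each $\theta_i$ in
proportion to that node's value of $M(k)$.

\begin{proof}
\emph{Step 1: the schedules.} Consider one node. Let $\P_0$ be the law under which
$\tau\sim Q$, the noise $\xi$, and $\theta\sim\mathcal N(0,1/\rho)$ are
independent. Put $\omega:=\sqrt{\eta/N^*}$ and define
\begin{gather*}
B(t):=\sum_{u\le t}\tau(u)\xi(u),\qquad
\phi(t):=\omega^{-1}e^{\omega^2N(t)/2}\sin(\omega B(t)),\\
S(t):=\sum_{u\le t}\phi(u-1)\big(M(u)-M(u-1)\big).
\end{gather*}
If $M(u)\ne M(u-1)$, then $N(u-1)\le N^*$. Hence
$|S(t)|\le Te^{\eta/2}/\omega$. Let $\delta:=\eta\omega e^{-\eta/2}/T$. For
$|\alpha|\le\delta$, the process $Z(t):=1+\alpha S(t)$ stays in $[1-\eta,1+\eta]$.

Note that $Z(t)$ depends only on $\tau(1),\dots,\tau(t)$ and on the noise before
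slot $t$. In the schedule with index $\alpha$, the node chooses each value of
$\tau(t)$ with probability
\[
Q\big(\tau(t)\,\big|\,\tau(1),\dots,\tau(t-1)\big)\,\frac{Z(t)}{Z(t-1)},
\]
and then $\xi(t)$ is drawn afresh. These probabilities sum to one because $M$ is a
martingale. The schedule is causal, and the resulting law has density
$Z:=Z(k)=1+\alpha S$ with respect to $\P_0$, where $S:=S(k)$. Since $S$ is odd in
$\xi$, we have $\E_0[Z\,|\,\tau]=1$, so the pattern still has law $Q$. All nodes
follow this rule independently, with the same $\alpha$. This proves (a).

As the prior on $\alpha$, take the density
$\lambda(\alpha)=\delta^{-1}\cos^2(\pi\alpha/(2\delta))$ on $[-\delta,\delta]$. It
satisfies $\int\lambda'^2/\lambda=\pi^2/\delta^2$.

\emph{Step 2: a variable orthogonal to the observations.} Define
\[
X:=M(k)\,\omega^{-1}e^{\omega^2N(k)/2}\sin\big(\omega(B(k)-\rho\theta)\big).
\]
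We have $B(k)-\rho\theta=\sum_t\tau(t)y(t)-(N(k)+\rho)\theta$. Under $\P_0$, the
posterior law of $\theta$ is Gaussian with mean $\sum_t\tau(t)y(t)/(N(k)+\rho)$.
Hence $B(k)-\rho\theta$ is symmetric given the observations $O$. Given only
$\tau$, it is Gaussian with mean zero and variance $N(k)+\rho$. Symmetry, and
Gaussian integration by parts in $\theta$, give
\begin{equation}\label{eq:X}
\E_0[X\,|\,O]=0,\qquad
-\E_0[\theta X]=e^{-\omega^2\rho/2}\,\E_QM(k)\ge e^{-\eta/2}.
\end{equation}

Next we compare $X$ with $S$. Summation by parts yields
\[
M(k)\phi(k)-S=\sum_tM(t)\big(\phi(t)-\phi(t-1)\big).
\]
Under $\P_0$ and given $\tau$, the process $\phi$ is a martingale with second
moments $\omega^{-2}\sinh(\omega^2N(t))$. Its increments are orthogonal. When
$N(t)\le N^*$, the increment at $t$ has second moment at most
$\tau(t)\cosh\eta\le\tau(t)e^\eta$. The sum above therefore has second moment at
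most $e^\eta I$. Also, $|X-M(k)\phi(k)|\le Te^{\eta/2}\rho|\theta|$. Consequently,
\begin{equation}\label{eq:XS}
\E_0(X-S)^2\le e^\eta\big(\sqrt I+T\sqrt\rho\big)^2 .
\end{equation}

\emph{Step 3: Cauchy--Schwarz.} Index the variables of node $i$ by $i$. The joint
law of $\alpha$ and all nodes has density $p=\lambda(\alpha)\prod_iZ_i$ with
respect to $d\alpha\otimes\P_0^{\otimes n}$. Put
\[
W:=\sum_{i=1}^n\frac{X_i-S_i}{Z_i}-\frac{\lambda'(\alpha)}{\lambda(\alpha)},
\qquad\text{so that}\qquad
Wp=\lambda(\alpha)\sum_{i=1}^nX_i\prod_{l\ne i}Z_l-\frac{\partial p}{\partial\alpha}.
\]
We may assume that $\hat z-z^*$ is square integrable. It is a function of the
variables of the nodes and does not involve $\alpha$. Since $\lambda(\pm\delta)=0$,
the term $\partial p/\partial\alpha$ contributes nothing to $\E[(\hat z-z^*)W]$.
In the $i$th remaining term, condition on $O_i$, on all variables of the other
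nodes, and on the random bits. By \eqref{eq:X}, only the part $-\theta_i/n$ of
$\hat z-z^*$ contributes. Hence
\[
\E[(\hat z-z^*)W]=-\E_0[\theta X]\ge e^{-\eta/2}.
\]
Given $\alpha$, the variables $(X_i-S_i)/Z_i$ are independent. They have mean
$\E_0(X-S)=0$ and second moment $\E_0[(X-S)^2/Z]$. By \eqref{eq:XS},
\[
\E W^2\le\frac{n\,\E_0(X-S)^2}{1-\eta}+\frac{\pi^2}{\delta^2}
\le\frac{e^\eta}{1-\eta}\Big(n\big(\sqrt I+T\sqrt\rho\big)^2+\pi^2\eta^{-3}T^2N^*\Big).
\]
Cauchy--Schwarz and $e^{-\eta}\ge1-\eta$ give \eqref{eq:info}.
\end{proof}

We will apply the lemma with $\rho=\sqrt k$. In that case \eqref{eq:info} also
bounds the worst-case risk over $\alpha$ and $|z^*|\le1$, up to an additive
$\O_k(k^{-3/2})$. Indeed, projecting $\hat z$ onto $[-1,1]$ does not increase that
risk. After the projection, the event $|z^*|>1$ contributes at most
$4\E|z^*|^6=\O_k(k^{-3/2})$ to the left-hand side of \eqref{eq:info}.

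\subsection{The hardest wake-up process}

It remains to find a law $Q$ with profile $\Phi$ and a martingale with
$I\approx k/\Lambda(\Phi)$. We use the labeling of stages from
Section~\ref{sec:weights}. A \emph{stage} is a block of slots whose length is a
multiple of $L$. In a \emph{fast} stage the node wakes up in every slot. In a
\emph{slow} stage it wakes up in slots $L,2L,\dots$ of the block. The first slot
of a stage thus reveals its type.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an integer $J$, and put $u_c:=1/L+(1-1/L)c/J$ for $0\le c\le J$. For
$1\le c\le J$, let
\[
p_c:=\Phi(u_{c-1}),\qquad\gamma_c:=\frac1{1+(L-1)p_c}.
\]
Then $1\ge\gamma_1\ge\dots\ge\gamma_J\ge1/L$. Let $\ell:=L\lfloor k/(JL)\rfloor$.
The node is awake in each of the first $k-J\ell<JL$ slots, and $M=1$ there. The
remaining slots form $J$ stages of length $\ell$.

Each stage receives a label from $\{1,\dots,J\}$. Suppose that the unused labels
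are $a,a+1,\dots,a'$. If the next stage is fast, it takes label $a$, and
$M=\gamma_a$ during it. If it is slow, it takes label $a'$, and $M=L\gamma_{a'}$
during it. The value of $M$ before the stage is $1$, $\gamma_{a-1}$, or
$L\gamma_{a'+1}$. Omitting undefined terms, we have
\[
\gamma_a\le\gamma_{a-1}\le1\le L\gamma_{a'+1}\le L\gamma_{a'} .
\]
We can therefore choose the probability of a slow stage so that the conditional
mean of $M$ is preserved. This defines $Q$ and makes $M$ a martingale.

Every label is used exactly once. Let $p$ be the probability that label $c$ goes
to a slow stage. Optional stopping at the stage with label $c$ gives
$1=(1-p)\gamma_c+pL\gamma_c$, and so $p=p_c$.

Let $Y$ be the number of fast stages. Then $N(k)\ge ku_Y$, and label $c$ is slow
exactly when $Y<c$. For $u_{c-1}\le u<u_c$, it follows that
\[
Q(N(k)\le uk)\le Q(Y<c)=p_c\le\Phi(u).
\]
Thus the schedules that Lemma~\ref{lem:info} builds from $Q$ have profile $\Phi$.

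The stage with label $c$ contributes
\[
(1-p_c)\,\ell\gamma_c^2+p_c\,\frac\ell L(L\gamma_c)^2=\ell\gamma_c
\]
to $I$. The average of the $\gamma_c$ is a left Riemann sum for the mean of the
monotone function $1/(1+(L-1)\Phi)$, which takes values in $[0,1]$. Hence
\[
I\le JL+k\Big(\frac1{\Lambda(\Phi)}+\frac1J\Big).
\]
Apply Lemma~\ref{lem:info} with $T=2JL$, $N^*=k$, and $\rho=\sqrt k$. The limit
inferior in the theorem is at least
\[
(1-\eta)^3\left(\frac1{\Lambda(\Phi)}+\frac1J+\frac{4\pi^2J^2L^2}{n\eta^3}\right)^{-1}.
\]
Take $J=\lceil n^{1/6}\rceil$ and $\eta=n^{-1/6}$, and recall that
$\Lambda(\Phi)\le L$.
\end{proof}

\subsection{On bounded noise and other timing laws}

The noise in \citet{sop} has bounded support, and this restriction does not change
the limiting constant. Let $\xi$ have an even, continuously differentiable,
compactly supported density $\psi$. Suppose that its score $-\psi'(\xi)/\psi(\xi)$
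has variance $\mathcal I$ and a finite fourth moment. In the proof of
Lemma~\ref{lem:info}, let $B(t)$ be the sum of the scores, let $\phi(t)$ be $B(t)$
clipped to $[-a\sqrt k,a\sqrt k]$, and take $X=M(k)(B(k)-\rho\theta)$ and
$\delta=\eta/(Ta\sqrt k)$. Now $B(k)-\rho\theta$ is the derivative of the log
posterior density of $\theta$, so $\E_0[X\,|\,O]=0$. Also $-\E_0[\theta X]=1$. From
$|B-\phi|\le B^2/(a\sqrt k)$ and summation by parts,
\[
\big(\E_0(X-S)^2\big)^{1/2}\le\sqrt{\mathcal I\,I}+T\sqrt\rho+C_\psi T\sqrt k/a ,
\]
where $C_\psi$ depends only on $\psi$. Step~3 goes through with these values.
Letting $k$, $n$, $a$, $1/\eta$, and $J$ tend to infinity in this order gives the
lower bound $\Lambda(\Phi)/\mathcal I$. Smoothly truncated Gaussian densities bring
both $\mathcal I$ and the variance arbitrarily close to one.

Lemma~\ref{lem:info} also settles the case in which the whole law $Q$ of each
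pattern is prescribed. Fix $k$. Let $V(Q)$ be the minimum of $\E_Q\sum_tw(t)^2$
over weights that are adapted to $\tau$, vanish when $\tau(t)=0$, and sum to one.
This is a finite quadratic program. Its Lagrange conditions give
$w(t)=\tau(t)\E_Q[Y\,|\,\tau(1),\dots,\tau(t)]$ for some function $Y$ of the
pattern, and so $V(Q)=\E_Q[Y\sum_tw(t)]=\E_QY$. The martingale with terminal value
$Y/V(Q)$ has $I=1/V(Q)$. In \eqref{eq:info} take $N^*=k$, let $n\to\infty$, and
then let $\eta,\rho\to0$. Together with \eqref{eq:variance}, this shows that $n$
times the minimax risk over all $\theta\in\R^n$ tends to $V(Q)$. For the problems
\eqref{eq:quadratic} in large networks, therefore, no estimator improves on
weights that are fixed in advance and sum to one.

\section{The price of data-dependent timing}\label{sec:price}

\subsection{Setup}

Suppose for a moment that the schedule is independent of the noise. The nodes can
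then use plain means in Algorithm~\ref{alg:opt}, and Lemma~\ref{lem:newton} gives
the error
\[
\mathcal B_k:=\frac{\sigma^2}{\mu^2n^2}\sum_{i=1}^n\E\frac1{N_i}
\]
up to $o_k(1/k)$. This is optimal, because in \eqref{eq:quadratic} the posterior
variance of $z^*$ is $n^{-2}\sum_i1/(N_i+\rho)$. This justifies the constant
$h(\Phi)$ of the Introduction.

Call an algorithm \emph{$C$-competitive} if
$\E\|\hat\bz-\bz^*\|^2\le C\mathcal B_k+o_k(1/k)$ for all problems and causal
schedules that satisfy Assumptions~\ref{as:net}--\ref{as:obj}. The \emph{price}
$\Pi(n,L)$ is the infimum of those $C$ for which a $C$-competitive algorithm
exists, whatever the dimension and the other constants are.

\subsection{Results}

\begin{theorem}\label{thm:price}
For all $n\ge1$ and $L\ge2$, we have $\Pi(n,L)\le c_L$, and
\[
\lim_{n\to\infty}\Pi(n,L)=c_L=\frac{(L-1)^2}{L\ln^2L}.
\]
Moreover, there are absolute constants $c_0,C_0>0$ such that
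\[
c_0\min\{\sqrt n,\ c_L\}\le\Pi(n,L)\le C_0\sqrt n\,\ln(nL).
\]
\end{theorem}

The last inequality needs a different estimator. We state its guarantee here and
prove it in the Appendix.

\begin{lemma}\label{lem:truncate}
From the gradients drawn in the window of Algorithm~\ref{alg:opt}, the nodes can
compute an estimate $\nabla f(\tilde\bz)+\bze$ with
$\E\|\bze\|^2\le C_0\sqrt n\ln(nL)\,\mu^2\mathcal B_k$ for all large $k$. Here
$C_0$ is an absolute constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
The upper bounds follow from Theorem~\ref{thm:upper}(b) and from
Lemmas~\ref{lem:newton} and \ref{lem:truncate}.

For the limit, let $\Phi$ be uniform on $[1/L,1]$. Then $1+(L-1)\Phi(u)=Lu$, so
\[
\Lambda(\Phi)=\frac{L-1}{\ln L},\qquad h(\Phi)=\frac{L\ln L}{L-1}.
\]
The schedules in the proof of Theorem~\ref{thm:lower} have $N_i\ge k/L$ and profile
$\Phi$, so $nk\mathcal B_k\le h(\Phi)$. Hence
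$\Pi(n,L)\ge(\Lambda(\Phi)-Cn^{-1/6})/h(\Phi)$, which tends to $c_L$.

For the lower bound at finite $n$ we need a martingale with smaller $T$ and $N^*$.
It suffices to consider $k$ divisible by $L^2$. Use $L$ stages of length $k/L$, and
put $s:=\lceil L/\sqrt n\,\rceil$ and $\kappa:=1+\ln L$. The first $s$ stages are
fast. Number the other stages backwards by $r=L-s,\dots,1$. The node is slow during
an initial run of these stages, possibly empty, and is fast afterwards. Choose the
length of the run so that stage $r$ is slow with probability
\[
p_r:=\frac{s+r/\kappa}{2L}.
\]
Let $M=1$ in the first $s$ stages, $M=1/p_r$ in a slow stage $r$, and $M=0$ after
the run has ended. This is a martingale. It rises to at most $2L/s$ and drops at
most once, so we may take $T=4L/s$. We may also take $N^*=2sk/L$. Since
$\sum_{r\le L}1/r\le\kappa$,
\[
\frac Ik=\frac sL+\frac1{L^2}\sum_r\frac1{p_r}\le\frac{s+2\kappa^2}L
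\le\frac1{\sqrt n}+\frac{3\kappa^2}L,
\qquad
\frac{T^2N^*}{nk}=\frac{32L}{sn}\le\frac{32}{\sqrt n}.
\]
Apply Lemma~\ref{lem:info} with $\eta=1/2$ and $\rho=\sqrt k$. For large $k$, the
worst-case value of $nk\,\E(\hat z-z^*)^2$ is at least an absolute constant times
$\min\{\sqrt n,L/\kappa^2\}$. Note that $c_L\le6L/\kappa^2$.

It remains to check that $nk\mathcal B_k=\E_Q[k/N(k)]\le3$. Patterns with no slow
stage contribute at most $1$. The last slow stage is stage $1$ with probability
$p_1\le s/L$, and then $N(k)\ge sk/L$; this contributes at most $1$. For $r\ge2$,
the last slow stage is stage $r$ with probability $1/(2L\kappa)$, and then
$N(k)\ge rk/L$. Together these contribute at most $1/2$.
\end{proof}

Table~\ref{tab} evaluates the constants for uniformly distributed speeds. Under
mild asynchrony, protection is cheap. For $L=2$ it costs four percent, whereas
plain means can lose a factor of order $n$. Under severe asynchrony, most of the
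gain from fast nodes disappears.

\begin{table}[h]
\centering
\begin{tabular}{lrrrr}
\hline
Constant $L$ in \eqref{eq:rasgp} & 2 & 10 & 100 & 1000\\
Causal timing, $\Lambda$ & 1.44 & 3.91 & 21.5 & 144.6\\
Independent timing, $h$ & 1.39 & 2.56 & 4.65 & 6.91\\
Price $c_L$ & 1.04 & 1.53 & 4.62 & 20.9\\
\hline
\end{tabular}
\caption{Leading constants for speeds uniform on $[1/L,1]$.}\label{tab}
\end{table}

The gain can also vanish entirely. Let speeds be uniform on $[1/L,1/\ln^2L]$, with
$L$ large. Then $h\sim\ln^3L$. By \eqref{eq:odds},
$1/\Lambda\le1/L+1/((L-1)\ln L)$, so $\Lambda\sim L$. In this example the mean time
per gradient is polylogarithmic in $L$, and yet the constant $L$ in
\eqref{eq:rasgp} is asymptotically the best possible.

\section{Conclusions}\label{sec:conclusion}

We have determined the leading term of the optimal error for strongly convex
stochastic optimization in large asynchronous networks, without assuming that
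timing is independent of the data. It is given by the constant $\Lambda(\Phi)$,
which lies between the mean and the maximum time per gradient. It does not depend
on the topology, the delays, or the message losses.

Several problems remain. We do not know the exact constant for a fixed number of
nodes, and Theorem~\ref{thm:price} leaves a logarithmic gap when $n<c_L^2$. Our
weights depend on the horizon, and our method estimates a Hessian. It would be
useful to know what a gradient-push recursion can achieve at all times at once,
under Lipschitz gradients alone. Finally, optimal time complexities for convex and
nonconvex problems were also derived for independent timing. We do not know how
they change under causal schedules.

\appendix
\section*{Appendix A. Proof of Lemma~\ref{lem:truncate}}

\begin{proof}
Let $\mathcal T$ be the set of numbers $2^j\lceil K/L\rceil$, $j\ge0$, that do not
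exceed $K$. It has at most $1+\log_2L\le L$ elements. Let $n_i$ be the largest
element of $\mathcal T$ that is at most $N_i'$. Then $n_i>N_i'/2$, and
\[
V:=\sum_i1/n_i\in[n/K,\ nL/K].
\]
Let $t^*$ be the smallest element of $\mathcal T$ that is at least $\sqrt n/V$. It
exists because $\sqrt n/V\le\max_in_i$. Node $i$ relays $n_i$ and, for each
$t\in\mathcal T$ with $t\le n_i$, the mean of its first $t$ gradients in the
window. The estimate is the average over $i$ of the means of the first
$\min\{n_i,t^*\}$ gradients.

Let $\bar\be_i(t)$ be the mean of the first $t$ noise vectors that node $i$ draws
from the start of the window. To define it for all $t$, continue the process past
slot $k$ with all nodes awake. Let $Y$ be the largest of the at most $2nL$
variables
\begin{equation}\label{eq:variables}
t\|\bar\be_i(t)\|^2,\qquad\frac tn\Big\|\sum_l\bar\be_l(t)\Big\|^2,
\qquad t\in\mathcal T,\ 1\le i\le n .
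\end{equation}
We have
$n\bze=\sum_i\bar\be_i(t^*)+\sum_{i:n_i<t^*}(\bar\be_i(n_i)-\bar\be_i(t^*))$, so
\[
n\|\bze\|\le\sqrt Y\Big(\sqrt{n/t^*}+2\sum_{i:n_i<t^*}n_i^{-1/2}\Big).
\]
The first term in the parentheses is at most $n^{1/4}\sqrt V$. If $n_i<t^*$, then
$n_i<\sqrt n/V$, and so $n_i^{-1/2}\le(\sqrt n/V)^{1/2}/n_i$. The sum is therefore
also at most $n^{1/4}\sqrt V$. Hence $n^2\|\bze\|^2\le9\sqrt n\,YV$. Since
$V\le L\,\E V$ on every run, for any $y>0$,
\begin{equation}\label{eq:truncate}
n^2\E\|\bze\|^2\le9\sqrt n\,\big(y+L\,\E(Y-y)_+\big)\,\E V .
\end{equation}

Wake-ups are decided before the noise is drawn. Consequently, the successive noise
vectors drawn by the $n$ nodes form $n$ independent i.i.d.\ sequences. This is the
reward-stack representation of \citet[Section~4.6]{lattimore}. Each variable in
\eqref{eq:variables} is thus the squared norm of a normalized sum of independent
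vectors. That sum has second moment at most $\sigma^2$ and, by \eqref{eq:four},
fourth moment at most $16b^4$.

Consider any sequence of admissible noise laws with $k\to\infty$, and pass to a
subsequence along which the covariance matrices converge. By Lyapunov's central
limit theorem, each normalized sum converges in law to a centered Gaussian vector
$\mathbf g$ with $\E\|\mathbf g\|^2\le\sigma^2$. Its squared norm is uniformly
integrable. Such a Gaussian vector satisfies
$\E\exp(\|\mathbf g\|^2/(4\sigma^2))\le\sqrt2$, and hence
$\E(\|\mathbf g\|^2-y)_+\le4\sqrt2\,\sigma^2e^{-y/(4\sigma^2)}$. Take
$y=8\sigma^2\ln(nL)$. For all large $k$, uniformly over the noise laws,
\[
L\,\E(Y-y)_+\le L\cdot2nL\cdot\frac{6\sigma^2}{(nL)^2}\le12\sigma^2 .
\]
Finally, \eqref{eq:counts} gives $V\le3\sum_i1/N_i$ for large $k$. Substituting
these bounds into \eqref{eq:truncate} proves the lemma.
\end{proof}

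\end{document}
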